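# Optimal Convergence Rate of Observers with Bounded Time-Varying Gain for an Infinite-Dimensional Oscillating System

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best convergence rate that a linear time-varying observer gain of norm at most $M$ can provide for infinitely many undamped oscillators with one bounded output $C$. Suppose that the frequencies are uniformly separated, with $\omega_j\sim\vartheta j^p$, and that the output coefficients are nonzero, with $|c_j|=j^{-\sigma+o(1)}$ and $\sigma>1/2$. Then the least worst-case error at time $t$, over initial errors with $\|Ae(0)\|\le1$, where $A$ is the undamped generator, is asymptotic to
$$\frac1\vartheta\left(\frac{4\sigma\ln t}{M\|C\|\,t}\right)^p .$$
The lower bound holds for all such gains, and one gain attains it as $t\to\infty$. The smoothness of the sensor therefore affects the constant but not the exponent. The optimal rate remains polynomial for exponentially decreasing $c_j$. The resulting error system is asymptotically stable, but not uniformly in the initial time.

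**Keywords:** infinite-dimensional control system, observer, time-varying gain, optimal decay rate, determinant inequality.

**MSC:** 93B53, 93C25, 93D20.

## 1 Introduction

Zuyev and Kalosha [14] proposed a Luenberger observer with the gain $F=\gamma C^*$ for undamped flexible structures. In [15] they showed that its error decays as $O(t^{-1/\alpha})$ for smooth initial data, provided that the frequencies $\omega_j$ are uniformly separated and the output coefficients satisfy $|c_j|\gtrsim\omega_j^{-\alpha/2}$. This rate deteriorates as the sensor becomes smoother. We ask how far it can be improved with the same sensor and a gain of the same norm.

Constant gains have been studied extensively. Compact feedback cannot stabilize such a system exponentially [5], and decay rates for weakly damped oscillators go back to Russell [11]. Resolvent bounds are converted into sharp rates in [2, 10]. Chill, Paunonen, Seifert, Stahn and Tomilov [3] obtain such bounds for general collocated damping, and their wavepacket condition covers the setting above. Non-collocated constant gains are treated by the pole assignment theorems of Sun [12] and Xu and Sallet [13]. Under the spectral assumptions of those works, the $j$-th eigenvalue can be moved only by $c_j$ times the $j$-th term of a square-summable sequence.

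Time dependence is known to help in other settings. Ghisi, Gobbino and Haraux [4] obtain arbitrary exponential rates with a pulsating damping that acts on the whole velocity, and they ask for optimal rates under restrictions on the coefficient. Time-dependent localized damping of waves is studied in [7]. Asymptotically time-optimal damping of finitely many oscillators by a bounded control is studied in [9]. In finite dimensions, the Tonkov–Makarov–Popova theory uses time-varying feedback to assign transition matrices and Lyapunov exponents [1, 8]. We are not aware of an earlier determination of the optimal rate over all bounded time-varying gains for an infinite oscillating system.

We find this rate, including its leading constant, for frequencies of power growth and regularly decreasing output coefficients. For the beam example of [15], the estimate $O(t^{-1})$ is replaced by an explicit multiple of $t^{-2}\ln^2t$. No gain obeying the same norm bound gives a smaller multiple.

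The construction uses the well-observed low modes as an amplifier. They are contracted by the factor $|c_j|$, receive the weak signal of the $j$-th mode, and are expanded again. The amplified copy then cancels the error in that mode. The gain changes logarithmic volume at speed at most $M\|C\|$, and each oscillator has two dimensions, so this takes time about $4\ln(1/|c_j|)/(M\|C\|)$ per oscillator. The lower bound shows that both the contraction and the expansion are unavoidable. It refines the classical volume argument based on Liouville's formula, which alone gives only a constant time per oscillator.

Section 2 states the problem and the main result. Sections 3.1–3.3 construct the operations from which the optimal gain is assembled, and Section 3.4 contains the determinant estimates. The main result is proved in Section 4 and applied to beams in Section 5. Two auxiliary propositions are proved in the Appendix.

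## 2 Problem statement and main result

In the real Hilbert space $H=\ell^2\times\ell^2$, consider the system
$$\dot z=Az+Bu,\qquad y=Cz,$$
where
$$A\begin{pmatrix}\xi\\ \eta\end{pmatrix}=\begin{pmatrix}\Omega\eta\\-\Omega\xi\end{pmatrix},\qquad \Omega=\operatorname{diag}(\omega_1,\omega_2,\dots),\qquad C\begin{pmatrix}\xi\\ \eta\end{pmatrix}=\sum_{j=1}^\infty c_j\xi_j .$$
The operator $A$ has its natural domain, $B$ is bounded, and $\|C\|^2=\sum c_j^2<\infty$. The error $e=z-\tilde z$ of the observer
$$\dot{\tilde z}=A\tilde z+Bu+F(t)(y-C\tilde z)$$
satisfies
$$\dot e=(A-F(t)C)e. \tag{2.1}$$

Fix $M>0$. Let $\mathcal F_M$ be the set of measurable functions $F:[0,\infty)\to H$ with $\|F(t)\|\le M$. Such a gain is chosen in advance and does not depend on the measurements. Let $U_F(t,s)$ be the evolution operator of (2.1), and put $|A|=\operatorname{diag}(\Omega,\Omega)$. The worst-case error for data of smoothness $a\ge0$ is
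$$r_a(t;F)=\big\|U_F(t,0)|A|^{-a}\big\|.$$
In particular, $r_1(t;F)$ is the best constant in $\|e(t)\|\le r_1(t;F)\|Ae(0)\|$.

Throughout the paper we make the following assumptions. The first two are those of [15].

- **(A1)** $0<\omega_1<\omega_2<\cdots$, and $c_j\ne0$ for all $j$.
- **(A2)** $\omega_{j+1}-\omega_j\ge\kappa>0$ for all $j$.
- **(A3)** $\omega_j\sim\vartheta j^p$ for some $\vartheta>0$ and $p\ge1$.

We compare the numbers $l_j=\ln(1/|c_j|)$ with a positive, nondecreasing, unbounded sequence $(L_j)$ such that $\sup_jL_{2j}/L_j<\infty$. Set
$$S(n)=\sum_{j\le n}L_j,\qquad \mu=\frac4{M\|C\|},\qquad N(t)=\max\{n\ge0:\ \mu S(n)\le t\}.$$
The conditions on $(L_j)$ imply
$$\frac{S(n)}n\uparrow\infty,\qquad S(n)\asymp nL_n,\qquad S(n')\sim S(n)\ \text{ whenever } n'\sim n. \tag{2.2}$$
We write $x^+=\max(x,0)$.

**Theorem 2.1.** *Let (A1)–(A3) hold.*

*(i) Suppose that*
$$\liminf_{j\to\infty}\frac{l_j}{L_j}\ge1,\qquad \liminf_{j\to\infty}\frac{L_j}{\ln j}>\frac12. \tag{2.3}$$
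*Then, for every $a>0$,*
$$\liminf_{t\to\infty}\ \omega_{N(t)}^{a}\inf_{F\in\mathcal F_M}r_a(t;F)\ge1 .$$

*(ii) Suppose that*
$$\sum_{j\le n}(l_j-L_j)^+=o(S(n)). \tag{2.4}$$
*Then there is a gain $F_*\in\mathcal F_M$ such that, for every $a\ge0$,*
$$\limsup_{t\to\infty}\ \omega_{N(t)}^{a}\,r_a(t;F_*)\le1 .$$
*Moreover, $\sup_t\|U_{F_*}(t,0)\|<\infty$, and $U_{F_*}(t,0)e_0\to0$ for every $e_0\in H$.*

*In particular, if both (2.3) and (2.4) hold, then for every $a>0$*
$$\inf_{F\in\mathcal F_M}r_a(t;F)\sim r_a(t;F_*)\sim\omega_{N(t)}^{-a}.$$

The gain in (i) may be tailored to $t$ and $a$, whereas $F_*$ depends on neither.

**Corollary 2.1.** *Let (A1)–(A3) hold, and put $r_{\rm opt}(t)=\inf_{F\in\mathcal F_M}r_1(t;F)$.*

*(a) Assume, as in [15], that $|c_j|\,\omega_j^{\alpha/2}\ge\beta>0$ for large $j$. Then some $F_*\in\mathcal F_M$ satisfies $r_1(t;F_*)=O((\ln t/t)^p)$, while $\liminf t^pr_{\rm opt}(t)>0$.*

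*(b) If $|c_j|=j^{-\sigma+o(1)}$ with $\sigma>1/2$, then*
$$r_{\rm opt}(t)\sim\frac1\vartheta\left(\frac{4\sigma\ln t}{M\|C\|\,t}\right)^p .$$

*(c) If $\ln(1/|c_j|)\sim\sigma j^q$ with $\sigma,q>0$, then*
$$r_{\rm opt}(t)\sim\frac1\vartheta\left(\frac{4\sigma}{(q+1)M\|C\|\,t}\right)^{p/(q+1)} .$$

*In (b) and (c), the asymptotics are attained by a single gain.*

In (a), square summability of $(c_j)$ forces $p>1/\alpha$, so the exponent of [15] is always strictly improved. In (c), the condition of [15] fails for every $\alpha$.

## 3 Analysis of the error dynamics

Let $H_j\subset H$ be the plane of the $j$-th oscillator, and let $P_n$ be the orthogonal projection onto $H_1\oplus\dots\oplus H_n$. Let $D$ act on $H_j$ as multiplication by $|c_j|$. The trace and Hilbert–Schmidt norms are denoted by $\|\cdot\|_1$ and $\|\cdot\|_2$. Constants $K$ may change from line to line and may depend on the system, $M$ and $(L_j)$, but not on the gain.

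The substitution $x=e^{-tA}e$, $g=e^{-tA}F$ preserves norms and turns (2.1) into
$$\dot x=-g(t)C(t)x,\qquad \|g(t)\|\le M, \tag{3.1}$$
where
$$C(t)x=Ce^{tA}x=\sum_jc_j(\xi_j\cos\omega_jt+\eta_j\sin\omega_jt).$$
The evolution operator $X(t,s)=e^{-tA}U_F(t,s)e^{sA}$ of (3.1) satisfies
$$\|X(t,s)\|\le e^{M\|C\||t-s|},\qquad X(t,s)=I-\int_s^tX(t,t')g(t')C(t')\,dt'. \tag{3.2}$$

We use Ingham's theorem [6]. If the real numbers $\nu_k$ have mutual distances at least $\kappa_0$, and $\mathcal I$ is a bounded interval longer than $2\pi/\kappa_0$, then
$$\int_{\mathcal I}\Big|\sum a_ke^{i\nu_kt}\Big|^2dt\asymp\sum|a_k|^2,$$
with constants depending only on $\kappa_0$ and $|\mathcal I|$. The theorem applies to the numbers $\pm\omega_j$. Its upper estimate and (3.2) give, for every $\tau>0$,
$$\|C(\cdot)x\|_{L^2(s,s+\tau)}\le K_\tau\|Dx\|,\qquad \|X(t,s)x-x\|\le K_\tau\|Dx\|\quad(s\le t\le s+\tau). \tag{3.3}$$

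### 3.1 Attainable transition operators

An operator $\Theta$ is called *attainable in time $\tau$* if, for every $s\in\mathbb R$, some gain with $\|g\|\le M$ gives $X(s+\tau,s)=\Theta$. Times add under composition. They can also be increased freely by appending the zero gain.

For a bounded operator $G$, put $\|G\|_*=\sum_v\|Gv\|$, where $v$ runs through the standard basis of $H$.

**Proposition 3.1.** *There are $\tau_0,K_0>0$ with the following property. For every $s$ and every $G$ with $\|G\|_*<\infty$, there is a measurable function $h:[s,s+\tau_0]\to H$ such that*
$$\|h(t)\|\le K_0\|G\|_*,\qquad \int_s^{s+\tau_0}h(t)C(t)\,dt=GD.$$

The proof is in the Appendix. The next lemma uses the substitution from the finite-dimensional theory of local attainability [8].

**Lemma 3.1.** *There is $\varrho>0$ such that $I+GD$ is attainable in time $\tau_0$ whenever $\|G\|_*\le\varrho$.*

*Proof.* Take the function $h$ corresponding to $-G$, and set
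$$Y(t)=I-\int_t^{s+\tau_0}h(t')C(t')\,dt'.$$
For small $\varrho$ we have $\|Y(t)-I\|\le1/2$, and $g=Y^{-1}h$ satisfies $\|g\|\le2K_0\varrho\le M$. Since $\dot Y=YgC(t)$ and $Y(s+\tau_0)=I$, we have $Y(t)=X(s+\tau_0,t)$. Finally, $Y(s)=I+GD$. ∎

Fix $m\ge2$ and write $R=P_mH$. Lemma 3.1 provides two kinds of operations.

*Rotations.* For $O\in SO(R)$, the operator $O\oplus I$ is attainable in a time $K_m$ independent of $O$. Indeed, $O=e^V$ with $V$ skew-symmetric and $\|V\|\le\pi$. The lemma applies to $e^{V/k}\oplus I$ for some $k$ depending only on $m$.

*Shears.* Suppose that $G=P_mG(I-P_m)$ or $G=(I-P_m)GP_m$. Then $(GD)^2=0$, so $I+GD=(I+GD/k)^k$. Hence $I+GD$ is attainable by $\lceil\|G\|_*/\varrho\rceil$ equal shears, each of duration $\tau_0$.

### 3.2 Contraction and expansion of the low modes

Put
$$\Sigma(\rho)=\rho P_m+(I-P_m),\qquad \mu_m=\frac{4(1+1/m)}{M\|CP_m\|}.$$
Note that $\mu_m\to\mu$ as $m\to\infty$.

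**Lemma 3.2.** *There are $\rho_m\in(0,1)$ and $\tau_m\ge\tau_0$ such that both $\Sigma(\rho_m)$ and $\Sigma(1/\rho_m)$ are attainable in time $\tau_m$, and*
$$\tau_m\le\tfrac12\,m\mu_m\ln(1/\rho_m). \tag{3.4}$$

*Proof.* Let $b>2$. Choose a $C^2$ function $\chi:[0,b]\to[0,1]$ that equals $1$ on $[1,b-1]$ and vanishes together with $\chi'$ at both endpoints. Its first two derivatives can be bounded independently of $b$. On $[s,s+b]$ use the gain
$$g(t)=\gamma\chi(t-s)P_mC(t)^*,\qquad \gamma=M/\|CP_m\|.$$
Since $g(t)\in R$, the space $R$ is invariant and the component of the solution in $R^\perp$ is constant. Let $Q(t,t')=X(t,t')|_R$. These operators are contractions for $t\ge t'$.

The matrix $(A-\gamma P_mC^*C)|_R$ is Hurwitz. Indeed, by dissipativity, an eigenvector with eigenvalue in the closed right half-plane would be an eigenvector of $A$ annihilated by $C$, contrary to (A1). Therefore, for some $\beta_m>0$,
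$$\|Q(s+b,t)\|\le K_me^{-\beta_m(s+b-t)}.$$
The function $f(t)=Q(s+b,t)g(t)$ vanishes together with $f'$ at both endpoints, and $f''$ obeys an exponential bound of the same form. By (3.2), with respect to $R\oplus R^\perp$,
$$X(s+b,s)=\begin{pmatrix}Q&GD\\0&I\end{pmatrix},\qquad Q=Q(s+b,s),\qquad GD=-\int_s^{s+b}f(t)C(t)(I-P_m)\,dt .$$
Two integrations by parts give $\|Gv\|\le K_m\omega_j^{-2}$ for basis vectors $v\in H_j$. Thus $\|G\|_*\le K_m$, uniformly in $b$ and $s$. Appending the shear $I-GD$, we obtain exactly $Q\oplus I$ in time $b+K_m$.

Changing $s$ conjugates $Q$ by an orthogonal matrix, so its singular values do not depend on $s$. Liouville's formula gives
$$0<\det Q\le e^{-M\|CP_m\|(b-2)}.$$
The diagonal matrix formed by the singular values of $Q$, in any prescribed order, equals $O_1QO_2$ for some $O_1,O_2\in SO(R)$. Rotations take a fixed time, so the starting time of the middle factor is known before $O_2$ is chosen. Each such diagonal matrix, extended by the identity, is therefore attainable in time $b+K_m$.

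The product over the $2m$ cyclic orders is $\Sigma(\det Q)$. Put $\rho_m=\det Q$ and $\tau_m=2m(b+K_m)$. For sufficiently large $b$, both (3.4) and $\tau_m\ge\tau_0$ hold.

To obtain the inverse, let $\mathcal R(\xi,\eta)=(\xi,-\eta)$, so that $C(-t)=C(t)\mathcal R$. If $x(t)$ solves (3.1) with gain $g(t)$, then $\mathcal Rx(-t)$ solves it with gain $-\mathcal Rg(-t)$. Hence $\mathcal R\Sigma(\rho_m)^{-1}\mathcal R=\Sigma(1/\rho_m)$ is attainable in the same time. ∎

### 3.3 Damping of the high modes

A *block* is a set $J$ of $m$ consecutive integers greater than $m$. Write $H_J=\bigoplus_{j\in J}H_j$.

**Lemma 3.3.** *For every block $J$ and every $\theta\in(0,1)$, there is an operator $\Theta_J$ with the following properties.*

1. *It maps $R\oplus H_J$ into itself with norm at most $\theta$, and it is the identity on the orthogonal complement.*
2. *It is attainable in time at most $m\mu_m\max_{j\in J}l_j^++K_{m,\theta}$.*
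3. *If the operation starts at time $s$, then at every intermediate time $t$,*
$$\|X(t,s)x\|\le\|x\|+\Gamma_m\big(\|Dx\|+\theta\|x\|\big), \tag{3.5}$$
*where $\Gamma_m\ge1$ is independent of $J$, $\theta$ and $s$.*

*Proof.* Let $\delta$ and $\epsilon$ be the largest numbers of the form $\rho_m^k$, $k=0,1,\dots$, such that
$$\delta\le\theta/2,\qquad \epsilon\le\min_{j\in J}|c_j|.$$
Identify $R$ with $H_J$ through their standard bases. On $(r,w)\in R\oplus H_J$, perform the four steps
$$\begin{aligned}
(r,w)&\mapsto(\delta^2\epsilon r,\ w)\\
&\mapsto(\delta\epsilon(\delta r+w),\ w)\\
&\mapsto(\delta(\delta r+w),\ w)\\
&\mapsto(\delta(\delta r+w),\ -\delta r).
\end{aligned}$$
The resulting map has norm at most $2\delta\le\theta$.

The first and third steps are $\Sigma(\delta^2\epsilon)$ and $\Sigma(1/\epsilon)$. By Lemma 3.2, together they take time
$$2\tau_m\frac{\ln(1/\epsilon)+\ln(1/\delta)}{\ln(1/\rho_m)}\le m\mu_m\max_{j\in J}l_j^++K_{m,\theta}.$$
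The second step is a shear with $\|G\|_*\le2m$, by the choice of $\epsilon$. The fourth is a shear with $\|G\|_*\le K_m/\delta$. This proves the first two properties.

The whole operation consists of elementary scalings and shears, each lasting at most $\tau_m$. At the start of any of them, the component of the state in $R\oplus H_J$ has the form
$$(u_1r+u_2\delta w,\ u_3w-u_4\delta r),\qquad u_i\in[0,1],$$
and the other components are unchanged. The state $x'$ at that moment therefore satisfies
$$\|x'\|\le(1+\theta)\|x\|,\qquad \|Dx'\|\le\|Dx\|+\theta\|C\|\|x\|.$$
Now (3.5) follows from (3.3) with $\tau=\tau_m$. ∎

**Corollary 3.1.** *Let $J_1,\dots,J_k$ be disjoint blocks. Then $\Theta_{J_k}\cdots\Theta_{J_1}$ maps $R\oplus H_{J_1}\oplus\dots\oplus H_{J_k}$ into itself with norm at most $\theta$, and it is the identity on the orthogonal complement.*

*Proof.* Let $r_i$ be the $R$-component after $i$ operations. Let $w_i$ and $w_i'$ be the initial and final components in $H_{J_i}$. Then
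$$\|r_i\|^2+\|w_i'\|^2\le\theta^2\big(\|r_{i-1}\|^2+\|w_i\|^2\big).$$
Sum over $i$ and discard the nonnegative terms $(1-\theta^2)\|r_i\|^2$, $0<i<k$. ∎

### 3.4 Determinant estimates

In this subsection the gain in (3.1) is arbitrary. Let $E$ be a finite-dimensional Euclidean space, $z:E\to H$ an injective linear map, and $W\ge0$ a symmetric operator on $E$. Define
$$\Psi(z,W)=\ln\det(z^*z+W),\qquad \Phi(z,W)=\Psi(z,W)-\tfrac12\Psi(z,0).$$
The quantity $\Psi(z,I)$ is also defined when $z$ is not injective.

**Proposition 3.2.** *Let $V$ and $V(t)$ be trace class operators on $H$.*

*(a) If $\dot z=V(t)z$ and $W$ is fixed, then $|\dot\Psi|\le2\|V(t)\|_1$ and $|\dot\Phi|\le\|V(t)\|_1$.*

*(b) If $\|V\|_1\le1/2$, replacing $z$ by $(I+V)z$ changes each of $\Psi$ and $\Phi$ by at most $4\|V\|_1$.*

*(c) If $V\ge0$, then $\Phi(z,W+z^*Vz)\le\Phi(z,W)+\operatorname{tr}V$.*

*(d) For every linear map $v:E\to H$, we have $|\Psi(z+v,I)-\Psi(z,I)|\le\|v\|_1$.*

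The proof is in the Appendix. Below, $W$ records what has passed through the well-observed modes. This allows $\Phi$ to count expansion and contraction together.

Fix a threshold $\lambda\in(0,1)$. Let $\Pi$ be the orthogonal projection onto the sum of the planes $H_j$ with $|c_j|>\lambda$. Put
$$\Lambda=\min(I,D/\lambda),\qquad \phi=\Big(\sum_j\min(\lambda,|c_j|)^2\Big)^{1/2}.$$
Then $\phi\to0$ as $\lambda\to0$, and
$$\Lambda\Pi=\Pi,\qquad \|C(I-\Pi)\|\le\phi,\qquad \lambda\|\Lambda\|_2=\sqrt2\,\phi,\qquad \lambda^2\operatorname{tr}\Pi\le2\phi^2. \tag{3.6}$$
Let $Z(t,s)$ be the evolution operator generated by $-\Lambda g(t)C(t)\Pi$. This generator has trace norm at most $M\|C\|$.

**Lemma 3.4.** *For every integer $k\ge0$,*
$$X(k+1,k)=I+V_k'+V_k''\Pi, \tag{3.7}$$
$$\Lambda X(k+1,k)=(I+V_k)Z(k+1,k)\Lambda, \tag{3.8}$$
*where $\|V_k\|_1+\|V_k'\|_1\le K\phi$ and $\|V_k''\|_1\le K$. The constant $K$ is independent of $k$ and $\lambda$.*

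*Proof.* To obtain (3.7), split $C(t)=C(t)(I-\Pi)+C(t)\Pi$ in (3.2).

For (3.8), let $X^0$ be the evolution operator generated by $-g(t)C(t)\Pi$. Since $\Pi\Lambda=\Pi$, we have
$$\Lambda X^0=Z\Lambda,\qquad X^0-I=(X^0-I)\Lambda.$$
Variation of constants gives
$$X(k+1,k)=X^0(k+1,k)-\int_k^{k+1}X(k+1,t)g(t)C(t)(I-\Pi)X^0(t,k)\,dt .$$
The integral equals $\mathcal G(\mathcal Y_1+\mathcal Y_2)\Lambda$. Here $\mathcal G:L^2(k,k+1)\to H$ and $\mathcal Y_1,\mathcal Y_2:H\to L^2(k,k+1)$ are given by
$$\mathcal Gf=\int_k^{k+1}X(k+1,t)g(t)f(t)\,dt,$$
$$\mathcal Y_1=C(\cdot)(I-\Pi)\Lambda^{-1},\qquad \mathcal Y_2=C(\cdot)(I-\Pi)\big(X^0(\cdot,k)-I\big).$$
Since $D(I-\Pi)\Lambda^{-1}=\lambda(I-\Pi)$, estimate (3.3) shows that $\mathcal Y_1$ extends to $H$ with $\|\mathcal Y_1\|\le K\lambda$. The kernels of $\mathcal G$ and $\mathcal Y_2$ are bounded by $K$ and $K\phi$, respectively, so $\|\mathcal G\|_2\le K$ and $\|\mathcal Y_2\|_2\le K\phi$.

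Thus (3.8) holds with $V_k=-\Lambda\mathcal G(\mathcal Y_1+\mathcal Y_2)Z(k+1,k)^{-1}$. By (3.6),
$$\|V_k\|_1\le K\big(\|\Lambda\|_2\|\mathcal G\|_2\|\mathcal Y_1\|+\|\mathcal G\|_2\|\mathcal Y_2\|_2\big)\le K\phi .\qquad∎$$

Let $s_1\ge s_2\ge\cdots$ be the singular values of $D$.

**Lemma 3.5.** *There is $\lambda_0>0$ with the following property. Let $0<\lambda<\lambda_0$, $\theta\in(0,1)$ and $n,T\in\mathbb N$, and suppose that $\|X(T,0)P_n\|\le\theta$. Then there is an integer $d\in[0,2n]$ such that*
$$2n-d\le K_\theta\big(T\phi+\lambda\sqrt{nT}\big), \tag{3.9}$$
$$T\big(M\|C\|+K\phi\big)\ge2\sum_{i\le d}\ln\frac1{s_i}-6d\ln\frac1\lambda. \tag{3.10}$$

*Proof.* Choose $\lambda_0$ so that $\|V_k\|_1,\|V_k'\|_1\le1/2$. Put
$$E=P_nH,\qquad x_k=X(k,0)|_E,\qquad W=\lambda^2\sum_{k<T}x_k^*\Pi x_k .$$
Let $E'$ and $E''$ be the spectral subspaces of $W$ corresponding to $[\lambda^4,\infty)$ and $[0,\lambda^4)$. Set $d=\dim E'$.

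First consider $y_k=x_k|_{E''}$. By the definition of $E''$,
$$\sum_{k<T}\|\Pi y_k\|_2^2\le2n\lambda^2,\qquad\text{so}\qquad \sum_{k<T}\|\Pi y_k\|\le\lambda\sqrt{2nT}.$$
Formula (3.7) and Proposition 3.2(b),(d) give
$$|\Psi(y_{k+1},I)-\Psi(y_k,I)|\le K\big(\phi+\|\Pi y_k\|\big).$$
On the other hand, $\Psi(y_0,I)=(2n-d)\ln2$ and $\Psi(y_T,I)\le(2n-d)\ln(1+\theta^2)$. Summation over $k$ proves (3.9).

Next consider the injective maps $z_k=\Lambda x_k|_{E'}$, and put $W_k=\lambda^2\sum_{i<k}z_i^*\Pi z_i$. Since $\Pi\Lambda=\Pi$, we have $W_T=W|_{E'}\ge\lambda^4I$. Pass from $(z_k,W_k)$ to $(z_{k+1},W_{k+1})$ by first updating $W_k$ and then applying the two factors in (3.8). Parts (c), (a) and (b) of Proposition 3.2, in this order, give
$$\Phi(z_{k+1},W_{k+1})-\Phi(z_k,W_k)\le2\phi^2+M\|C\|+K\phi .$$
Since $\phi\le\|C\|$, summation yields
$$T\big(M\|C\|+K\phi\big)\ge\Psi(z_T,W_T)-\tfrac12\Psi(z_T,0)-\tfrac12\Psi(z_0,0).$$
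The first term on the right is at least $4d\ln\lambda$. Both $x_0$ and $x_T$ are contractions, so the $i$-th singular values of $z_0$ and $z_T$ are at most $s_i/\lambda$. Each of $\frac12\Psi(z_0,0)$ and $\frac12\Psi(z_T,0)$ is therefore at most $\sum_{i\le d}\ln(s_i/\lambda)$. This proves (3.10). ∎

## 4 Proof of the main result

We first bound the time needed to reduce the error in $n$ oscillators by a fixed factor.

**Lemma 4.1.** *Assume (2.3), fix $\theta\in(0,1)$, and put*
$$T_n=\inf\{t:\ \|U_F(t,0)P_n\|\le\theta\ \text{ for some }F\in\mathcal F_M\}.$$
*Then $\liminf_{n\to\infty}T_n/S(n)\ge\mu$.*

*Proof.* It suffices to consider those $n$ for which $T_n\le\mu S(n)$. By appending the zero gain, we find an integer $T\le T_n+2$ and a gain with $\|X(T,0)P_n\|\le\theta$. In particular, $T\le KnL_n$.

By (2.3), $\sum|c_j|^{2-2b}<\infty$ for some $b\in(0,1)$, and hence $\phi\le K\lambda^b$. Fix $\delta\in(0,1)$ and apply Lemma 3.5 with $\lambda=e^{-\delta L_n}$. Then $T\phi+\lambda\sqrt{nT}=o(n)$, so $d=2n-o(n)$.

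Again by (2.3), $l_j\ge(1-\delta)L_j-K_\delta$ for all $j$. Since $(L_j)$ is nondecreasing, the same lower bound holds for $\ln(1/s_{2j-1})=\ln(1/s_{2j})$. Now (3.10) and (2.2) give
$$M\|C\|T\ge4(1-\delta)S(\lfloor d/2\rfloor)-12\delta nL_n-K_\delta n\ge\big(4-K\delta-o(1)\big)S(n),$$
with $K$ independent of $\delta$. Let $n\to\infty$ and then $\delta\to0$. ∎

*Proof of Theorem 2.1(i).* Fix $\varepsilon>0$ and $\theta\in(0,1)$, and let $n=\lceil(1+\varepsilon)(N(t)+1)\rceil$. By (2.2),
$$\mu S(n)\ge(1+\varepsilon)\mu S(N(t)+1)>(1+\varepsilon)t.$$
Lemma 4.1 shows that $t<T_n$ for large $t$. Every $F\in\mathcal F_M$ then satisfies $\|U_F(t,0)P_n\|>\theta$, and consequently $r_a(t;F)\ge\theta\omega_n^{-a}$. By (A3), $\omega_n/\omega_{N(t)}\to(1+\varepsilon)^p$. It remains to let $\varepsilon\to0$ and $\theta\to1$. ∎

*Proof of Theorem 2.1(ii).*

**Construction of the gain.** For $m\in\{2,4,8,\dots\}$, use Lemma 3.3 with
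$$\theta=\theta(m)=\frac{e^{-m}}{\max(\Gamma_m,\Gamma_{2m})}.$$
Let $n'<n$ be positive multiples of $m$. The *sweep* over $(n',n]$ applies $\Theta_J$ to the consecutive blocks of this interval, in increasing order. For each block,
$$m\max_{j\in J}l_j^+\le\sum_{j\in J}L_{j+m}+m\sum_{j\in J}(l_j-L_j)^+ .$$
The sweep therefore lasts at most
$$\mu_m\Big(S(n+m)-S(n')+m\sum_{j\le n}(l_j-L_j)^+\Big)+K_mn.$$
By (2.2) and (2.4), there is $\bar n(m)$ such that, for $n\ge\bar n(m)$, this duration is at most
$$\mu_m\big(S(n)-S(n')+S(n)/m\big). \tag{4.1}$$
Increasing $\bar n(m)$ if necessary, we also require
$$\Gamma_m\sup_{j>\bar n(m)}|c_j|\le1/m. \tag{4.2}$$

Let $m_0=2$, and let $n_0\ge\max(4,\bar n(2))$ be a power of two. Define
$$n_{\nu+1}=m_\nu n_\nu,\qquad m_{\nu+1}=\begin{cases}2m_\nu&\text{if }n_{\nu+1}\ge\bar n(2m_\nu),\\ m_\nu&\text{otherwise.}\end{cases}$$
Then $n_\nu\ge\bar n(m_\nu)$, and $n_\nu$ is a multiple of $2m_\nu$. Moreover, $m_\nu\to\infty$ and $m_\nu/n_\nu\le2/n_{\nu-1}\to0$.

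Stage $\nu$ uses the parameters $m_\nu$ and $\theta_\nu=\theta(m_\nu)$. It consists of the sweep over $(n_\nu,n_{\nu+1}]$, followed by the sweep over $(m_\nu,n_\nu]$. Let this stage occupy $[t_\nu,t_{\nu+1})$, with $t_0=0$. The successive stages define $g$ on $[0,\infty)$, and we set $F_*(t)=e^{tA}g(t)$.

**Estimate of the elapsed time.** By (4.1),
$$t_{\nu+1}-t_\nu\le\mu_{m_\nu}(1+2/m_\nu)S(n_{\nu+1}).$$
Since $S(n_{\nu+1})\ge m_\nu S(n_\nu)$, summation gives $t_\nu\le(\mu+o(1))S(n_\nu)$.

For $t\in[t_\nu,t_{\nu+1})$, let $n(t)$ be the right endpoint of the last completed block of the first sweep. Put $n(t)=n_\nu$ if no block has been completed. We claim that
$$t\le(\mu+o(1))S(n(t)).$$
During the first sweep, this follows from the bound for $t_\nu$ and from (4.1) applied to $(n_\nu,n(t)+m_\nu]$. During the second, it follows from $t\le t_{\nu+1}$ and $n(t)=n_{\nu+1}$. Since $\mu S(N(t))\le t$ and $S(n)/n$ is nondecreasing, we conclude that
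$$n(t)\ge(1-o(1))N(t). \tag{4.3}$$

**Estimate of the error.** Fix $a\ge0$, on which constants may now depend. Consider solutions of (3.1) with $\||A|^ax(0)\|\le1$. All estimates below are uniform over these solutions. Note that $\|(I-P_n)x(0)\|\le\omega_n^{-a}$.

Let $u_\nu$ be the supremum of $\|P_{n_\nu}x(t_\nu)\|$ over these solutions. Corollary 3.1 gives
$$(I-P_{n_\nu})x(t_\nu)=(I-P_{n_\nu})x(0),\qquad u_{\nu+1}\le\theta_\nu\big(u_\nu+\omega_{n_\nu}^{-a}\big).$$
By (A3), $\omega_{n_{\nu+1}}/\omega_{n_\nu}\le Km_\nu^p$, while $\theta_\nu\le e^{-m_\nu}$. Hence $\omega_{n_\nu}^au_\nu$ is bounded, and the recursion yields $u_\nu\le K\theta_{\nu-1}\omega_{n_{\nu-1}}^{-a}$. We also have
$$\Gamma_{m_\nu}\max(\theta_{\nu-1},\theta_\nu)\le e^{-m_{\nu-1}},\qquad \frac{\omega_{n_{\nu+1}}}{\omega_{n_{\nu-1}}}\le Km_{\nu-1}^{2p}.$$
It follows that
$$\Gamma_{m_\nu}\big(u_\nu+\theta_\nu\omega_{n_\nu}^{-a}\big)=o\big(\omega_{n_{\nu+1}}^{-a}\big). \tag{4.4}$$

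Let $t$ belong to stage $\nu$, put $n=n(t)$, and let $s\le t$ be the starting time of the current block operation. The product of the operations already completed in this stage is a contraction. It preserves $P_nH$, is the identity on $(I-P_n)H$, and has norm at most $\theta_\nu$ on $(P_n-P_{n_\nu})H$. Therefore
$$\|P_nx(s)\|\le u_\nu+\theta_\nu\omega_{n_\nu}^{-a},\qquad \|(I-P_n)x(s)\|\le\omega_n^{-a}.$$
By (4.2) and (4.4),
$$\|x(s)\|\le(1+o(1))\omega_n^{-a},\qquad \Gamma_{m_\nu}\big(\|Dx(s)\|+\theta_\nu\|x(s)\|\big)=o(\omega_n^{-a}).$$
Combining these estimates with (3.5), (4.3) and (A3), we obtain
$$\|x(t)\|\le(1+o(1))\,\omega_{n(t)}^{-a}\le(1+o(1))\,\omega_{N(t)}^{-a}.$$
This is the required bound. The case $a=0$ shows that $\|U_{F_*}(t,0)\|$ is bounded. Strong convergence then follows from the case $a=1$ and the density of the domain of $A$. ∎

*Proof of Corollary 2.1.* For (b), take $L_j=\sigma\ln(j+1)$, so that $N(t)\sim t/(\mu\sigma\ln t)$. For (c), take $L_j=\sigma j^q$, so that $N(t)^{q+1}\sim(q+1)t/(\mu\sigma)$. Conditions (2.3) and (2.4) hold in both cases.

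For (a), take $L_j=\frac{\alpha p}2\ln(j+1)$. Then $(l_j-L_j)^+$ is bounded, and Theorem 2.1(ii) gives the upper estimate. Proposition 3.2(a) with $W=0$ gives
$$\|U_F(t,0)P_n\|\ge e^{-M\|C\|t/(2n)}\qquad\text{for every }F\in\mathcal F_M.$$
The choice $n=\lceil t\rceil$ gives the lower estimate. ∎

**Remark 4.1.** The estimates concern errors present at time zero. Every asymptotically optimal gain in case (b) must amplify some errors introduced later. To see this, suppose that $\|U_F(T,0)P_n\|\le1/2$, and put $P=P_n-P_{\lfloor n/2\rfloor}$. Taking traces in (3.2) gives
$$\frac n2\le\operatorname{tr}\big(P(I-X(T,0))P\big)\le MT\|CP\|\sup_{0\le s\le T}\|U_F(T,s)\|.$$
For an asymptotically optimal gain we may take $n=\lfloor N(T)/3\rfloor$, which yields
$$\sup_{0\le s\le T}\|U_F(T,s)\|\ge T^{\sigma-1/2-o(1)}.$$
The same inequality shows that this supremum tends to infinity whenever (2.3) and (2.4) hold. Indeed, $T\le KnL_n$, while (2.3) gives $\|CP\|\le Ke^{-\delta L_n}$ for some $\delta>0$. In particular, no constant gain that generates a bounded semigroup attains the optimal rate.

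## 5 An illustrative example

Consider the beam model of [15, Section 5], with $\omega_j=\vartheta j^2$ and $c_j=\varsigma/j$. The estimate proved there gives $O(t^{-1})$. Here $p=2$, $\sigma=1$ and $\|C\|^2=\pi^2\varsigma^2/6$, so Corollary 2.1(b) gives
$$r_{\rm opt}(t)\sim\frac{96}{\pi^2\vartheta\varsigma^2M^2}\,\frac{\ln^2t}{t^2}.$$
One may take $M=\gamma\|C\|$, the norm of the gain used in [15].

Condition (2.4) also allows occasional very small coefficients. Consider the hinged beam $w_{tt}+w_{xxxx}=0$ on $(0,\pi)$ with the output $y=w(x_0,t)$. In energy coordinates,
$$\omega_j=j^2,\qquad c_j=\sqrt{\frac2\pi}\,\frac{\sin jx_0}{j^2},\qquad \|C\|^2=\frac{x_0^2(\pi-x_0)^2}{3\pi}.$$
The hypothesis of [15] forces $\alpha\ge2$, so it gives at best $O(t^{-1/2})$.

Let $x_0/\pi$ be irrational, and take $L_j=2\ln(j+1)$. Then (A1)–(A3) and (2.3) hold. The functions
$$f_n(x)=\sum_{j\le n}\ln\frac1{|\sin jx|}$$
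have norm $O(n)$ in $L^2(0,\pi)$. By Chebyshev's inequality and the Borel–Cantelli lemma, almost every $x_0$ satisfies $f_{2^k}(x_0)\le2^kk^{3/4}$ for all large $k$. Since $f_n$ is nondecreasing in $n$, condition (2.4) follows. Hence, for almost every sensor position,
$$r_{\rm opt}(t)\sim\frac{192\pi}{M^2x_0^2(\pi-x_0)^2}\,\frac{\ln^2t}{t^2}.$$

Finally, for the same frequencies and $c_j=e^{-j}$, Corollary 2.1(c) gives $r_{\rm opt}(t)\sim2/(M\|C\|t)$.

## Appendix

*Proof of Proposition 3.1.* Put $\nu_{\pm j}=\pm\omega_j$, and choose $\tau_0>1+2\pi/\min(\kappa,2\omega_1)$. By the lower Ingham estimate, there are functions $f_k\in L^2(s,s+\tau_0-1)$, with norms bounded independently of $k$ and $s$, such that
$$\int f_k(t)e^{i\nu_{k'}t}\,dt=\delta_{kk'}.$$
Extend $f_k$ by zero, and let $\tilde f_k$ be its convolution with $e^{-i\nu_kt}\mathbf 1_{[0,1]}(t)$. The functions $\tilde f_k$ are supported in $[s,s+\tau_0]$ and satisfy the same relations. By the Cauchy–Schwarz inequality, they are uniformly bounded.

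For $x=(\xi,\eta)\in H$ and $j\ge1$,
$$2\int\tilde f_j(t)\,C(t)x\,dt=c_j(\xi_j-i\eta_j).$$
Take real and imaginary parts and adjust signs. For each standard basis vector $v$, this gives a real function $b_v$ with
$$|b_v|\le K_0,\qquad \int b_v(t)C(t)x\,dt=\langle Dx,v\rangle.$$
The function $h(t)=\sum_vb_v(t)Gv$ has the required properties. ∎

*Proof of Proposition 3.2.* Put $\mathcal P_W=z(z^*z+W)^{-1}z^*$. Then $0\le\mathcal P_W\le\mathcal P_0\le I$, and hence $\|2\mathcal P_W-\mathcal P_0\|\le1$.

(a) Differentiation gives
$$\dot\Psi=2\operatorname{tr}(V\mathcal P_W),\qquad \dot\Phi=\operatorname{tr}\big(V(2\mathcal P_W-\mathcal P_0)\big).$$
Both estimates follow.

(b) Apply (a) to the path $(I+uV)z$, $0\le u\le1$. Its generator $V(I+uV)^{-1}$ has trace norm at most $2\|V\|_1$.

(c) By concavity of $\ln\det$, the increment is at most
$$\operatorname{tr}\big((z^*z+W)^{-1}z^*Vz\big)=\operatorname{tr}(V\mathcal P_W)\le\operatorname{tr}V.$$

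(d) Along $z_u=z+uv$, the derivative of $\Psi(z_u,I)$ is $2\operatorname{tr}\big((I+z_u^*z_u)^{-1}z_u^*v\big)$. Since $\|(I+z_u^*z_u)^{-1}z_u^*\|\le1/2$, its modulus is at most $\|v\|_1$. ∎
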